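# Firing rate estimation from the shortest interspike intervals of a time-rescaled neuron, and the cost of pooling trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-dependent firing rate is usually estimated by pooling the spikes of $n$ trials and smoothing them. We ask whether the interspike intervals of separate trials allow faster convergence. We consider time-rescaled renewal spike trains whose rescaled interval density vanishes up to $\tau>0$, behaves like $(y-\tau)^{\alpha-1}$ just above $\tau$, and is positive and smooth thereafter. The rate has Hölder smoothness $\beta\ge1$, and the recording starts with a constant-rate baseline longer than the shortest interval. For a known density, the minimax error at a given time is of the order of the smaller of $n^{-\beta/(2\beta+1)}$ and $n^{-\beta/(1+\alpha(\beta+1))}$. For pooled spikes it is the former if $\alpha>\beta/(2\beta+2)$ and the latter if $\alpha<\beta/(2\beta+2)$, so the exponent jumps. For the time-rescaled Poisson neuron with a refractory period, intervals give $n^{-\beta/(\beta+2)}$. This beats every pooled method when $\beta>1$, and beats $n^{-1/2}$ when $\beta>2$. The rate relative to baseline can be estimated equally well, up to a logarithmic factor, without knowing the density and with only an upper bound on $\beta$. The gain disappears without a baseline, for densities with finite Fisher information, and when the refractory period is fixed in clock time.

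## 1. Introduction

The response of a neuron to a repeated stimulus is commonly summarized by its firing rate as a function of time. The peristimulus time histogram and its kernel refinements (Shimazaki and Shinomoto, 2010; Ahmadi et al., 2018) estimate this function from the superposition of all trials. Superposition discards the information on which spikes belong to the same trial, and with it the interspike intervals (ISIs).

A second tradition uses the reciprocal ISI, or instantaneous rate (Bessou et al., 1968). In the steady state its mean at a fixed time equals the classical rate (Kostal et al., 2018). Kostal and Kovacova (2025) built on this fact to derive simple estimators that keep the trials separate. In their simulations, the estimator for the Poisson neuron with a refractory period overtook adaptive kernel methods as the number of trials grew. Their error formulas concern the steady state. This leaves open whether intervals can be fundamentally more informative than pooled spikes about a rate that changes in time.

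To our knowledge, existing theory does not settle the question. Koyama and Kostal (2014) expressed the information in a rate-modulated renewal process through the Fisher information, for small and slow modulations. Chan and Loh (2007) obtained nonparametric convergence rates of the classical type when recovery after a spike runs in clock time. Jorgensen and Johnson (2026) derived parametric efficiency bounds for detectors with dead time.

Here we determine the best possible convergence rates, with and without pooling, for time-rescaled renewal neurons that have a shortest rescaled ISI. Under the assumptions of Section 2 we find that: i) if the ISI density starts sharply enough and a baseline is recorded, intervals improve the exponent of convergence; ii) pooling destroys either all of this improvement or none of it, with an explicit threshold between the two cases; iii) for the rate relative to baseline, the improvement needs neither a known ISI model nor a hand-chosen bandwidth; and iv) without the baseline, or with a refractory period fixed in clock time, there is no improvement.

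Several tools come from other problems. Fast estimation from singularities of a density is classical (Ibragimov and Has'minskii, 1981), and Shiotani et al. (2026) use it for the lag between two point processes. Our local fit, and the form of its error exponent, come from boundary regression (Hall and Van Keilegom, 2009; Jirak et al., 2014; Drees et al., 2019). The pooled lower bound extends a second-moment calculation for "broken samples" (Bai and Hsing, 2005) and uses an argument in the spirit of local nondeterminism (Berman, 1973). The pooled estimator is related to filament detection (Arias-Castro et al., 2006).

Section 2 sets out the model and the error criterion. Section 3 states and proves the three theorems, and Section 4 discusses their scope.

## 2. Methods

### 2.1. Spike train as a time-rescaled renewal process

We observe $n$ independent trials on $[-b,T]$, where $b\ge0$. The stimulus starts at time $0$, and $[-b,0]$ is the *baseline*. For a rate function $\lambda$ and the spike times $S_j$ of one trial, put

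$$\Lambda(s)=\int_0^s\lambda(x)\,dx,\qquad Y_j=\Lambda(S_{j+1})-\Lambda(S_j).\tag{1}$$

The rescaled spike times $\Lambda(S_j)$ form a stationary renewal process. The rescaled ISIs $Y_j$ have density $f$, distribution function $F$ and mean one. Hence $\lambda$ is the classical firing rate, the derivative of the mean spike count. This standard model (Reich et al., 1998; Barbieri et al., 2001) describes a perfect integrate-and-fire neuron whose threshold is redrawn from $f$ after each spike (Gestri, 1971).

Fix $\beta\ge1$ and $0<\lambda_-<\lambda_+<L$. The class $\Sigma$ consists of the rates on $[-b,T]$ that are constant on the baseline and satisfy $\lambda_-\le\lambda\le\lambda_+$ and $\|\lambda\|_{C^\beta}\le L$. The norm is the sum of the suprema of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant, of order $\beta-\lceil\beta\rceil+1$, of the last one. The baseline level $\lambda(0)$ is unknown. We estimate $\lambda(t)$ at a fixed $t\in(0,T)$.

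The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or on $\lambda\in\Sigma$.

### 2.2. ISI models

We say that $f$ has an *edge of order* $\alpha>0$ at $\tau\in(0,1)$ if

$$f(y)=0\quad(y\le\tau),\qquad f(\tau+x)=x^{\alpha-1}q(x)\quad(x>0),\tag{2}$$

with $q$ positive and continuously differentiable on $[0,\infty)$. The Poisson neuron with a refractory period has $\alpha=1$, and a shifted gamma density has $\alpha$ equal to its shape parameter. In the integrate-and-fire picture $\tau$ is the lowest possible threshold. The shortest ISI in clock time therefore shrinks when the rate rises.

We say that $f$ has *finite Fisher information* if $\sqrt f$ is locally absolutely continuous on $(0,\infty)$ and

$$\int_0^\infty y^2\big[(\sqrt f)'(y)\big]^2dy<\infty.\tag{3}$$

This holds for the exponential, gamma, inverse Gaussian and lognormal densities.

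### 2.3. Minimax exponents and kernel estimation

An estimator based on *separate trials* may use all recorded data. A *pooled* estimator may use only the union of the $n$ spike trains, in any way. For either kind, $\kappa$ is the *minimax exponent* if some estimator satisfies

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\lambda\in\Sigma}P\big(|\hat\lambda-\lambda(t)|>An^{-\kappa}\big)=0,\tag{4}$$

and if, for some $c>0$,

$$\liminf_{n\to\infty}\inf_{\hat\lambda}\sup_{\lambda\in\Sigma}P\big(|\hat\lambda-\lambda(t)|\ge cn^{-\kappa}\big)>0.\tag{5}$$

Estimators may depend on $f$ and $\Sigma$ unless stated otherwise.

Fix an integer $p\ge\beta$. Let $k$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,p$. The pooled estimator

$$\frac1{nh}\sum_{\text{all spikes }S}k\Big(\frac{S-t}{h}\Big)\tag{6}$$

has bias $O(h^\beta)$. Its variance is $O(1/(nh))$, because the count of one trial in a window of length $2h$ has second moment $O(h)$. With $h=n^{-1/(2\beta+1)}$ it satisfies Eq. (4) with exponent $\beta/(2\beta+1)$.

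### 2.4. Lower bounds on the error

The Cramér–Rao bound does not apply at a sharp moving edge, so we use Le Cam's method (Tsybakov, 2009, Ch. 2). Suppose that two priors on $\Sigma$ give values of $\lambda(t)$ separated by $2\Delta$, and that the resulting laws of the data have total variation distance $d_{TV}\le1/2$. Then every estimator errs by at least $\Delta$, with probability at least $1/4$, for some $\lambda\in\Sigma$.

We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and use the inequalities

$$d_{TV}(P^n,Q^n)\le\sqrt n\,d_H(P,Q),\qquad 4d_{TV}^2(P,Q)\le E_Q(dP/dQ)^2-1.$$

## 3. Results

Put

$$\kappa_0=\frac{\beta}{2\beta+1},\qquad\kappa_1=\frac{\beta}{1+\alpha(\beta+1)},\qquad\kappa_*=\max(\kappa_0,\kappa_1).\tag{7}$$

**Theorem 1.** *Let $f$ satisfy Eq. (2), let $\beta\ge1$, and let $\lambda_-b>\tau$.*

*(a) For separate trials the minimax exponent is $\kappa_*$.*

*(b) For pooled trials it is $\kappa_0$ if $\alpha>\beta/(2\beta+2)$, and $\kappa_1$ if $\alpha<\beta/(2\beta+2)$.*

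The next result concerns the relative rate $r=\lambda(t)/\lambda(0)$ and allows serially dependent ISIs.

**Theorem 2.** *There is an estimator $\tilde r$, computed from separate trials and depending only on $p$, $t$ and the recording window, with the following property. Let the rescaled trials be independent copies of any stationary point process of unit rate whose ISI distribution satisfies $F(\tau)=0$ and $F(\tau+x)\asymp x^\alpha$ as $x\downarrow0$, for some $\tau,\alpha>0$. If $1\le\beta\le p$ and $\lambda_-b>\tau$, then*

$$\sup_{\lambda\in\Sigma}P\big(|\tilde r-r|>C(\log n)^{1+1/\alpha}n^{-\kappa_*}\big)\to0.$$

**Theorem 3.** *Eq. (5) holds with $\kappa=\kappa_0$, even for separate trials, in each of the following cases.*

*i) The density satisfies Eq. (2), and $\lambda_0t\notin[-\lambda_0b,0]+\tau\mathbb Z$ for some $\lambda_0\in(\lambda_-,\lambda_+)$. This covers every $t$ if $b=0$, and all small $t$ if $\lambda_-b<\tau$.*

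*ii) The density has finite Fisher information.*

*iii) The model of Section 2.1 is replaced by a neuron that is stationary before time $0$, is silent for a fixed clock time $\tau<1/\lambda_+$ after each spike, and otherwise fires with hazard $\lambda(s)/(1-\tau\lambda(s))$.*

### 3.1. Estimation from the shortest intervals

#### 3.1.1. The boundary curve

Assume $\lambda_-b>\tau$, and fix $b_1>0$ with $\lambda_-(b-b_1)>\tau$. For $s\in[-b_1,T]$, define $G(s)$ by

$$\Lambda(G(s))=\Lambda(s)-\tau.\tag{8}$$

Thus $G(s)$ is the latest possible time of the spike that precedes a spike at $s$. Equivalently, $1/(s-G(s))$ is the upper envelope of the instantaneous rates. We have $-b+c\le G(s)\le s-\tau/\lambda_+$. Since $\Lambda'\ge\lambda_-$, the norm $\|G\|_{C^{\beta+1}}$ is bounded uniformly over $\Sigma$.

Eq. (8) is Abel's functional equation for $\Lambda$. Differentiation gives

$$\lambda(s)=G'(s)\,\lambda(G(s)).\tag{9}$$

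By iterating Eq. (9), we can relate the rate at $t$ to the baseline rate in a bounded number of steps.

Represent an ISI by the pair $(s,s')$ of its end and its start, and call $G(s)-s'\ge0$ its *slack*. A sufficiently short interval $J\subset[-b_1,T]$ contains at most one spike of each trial. By stationarity in rescaled time, the probability that it contains a spike whose preceding rescaled ISI is at most $\tau+x$ equals $F(\tau+x)\int_J\lambda$. Such an ISI has slack at most $x/\lambda_-$, and its start is recorded if $x$ is small. Hence, for small $|J|$ and $v$,

$$P(\text{no ISI with slack}\le v\text{ ends in }J)\le\exp(-cn|J|v^\alpha).\tag{10}$$

Given a centre $x$ and a bandwidth $h$, let $\hat G_x$ minimize $\int_{x-h}^{x+h}Q$ over the polynomials $Q$ of degree at most $p$ that satisfy $Q(s)\ge s'$ for all pairs with $|s-x|\le h$.

**Lemma 1.** *There is an integer $M_0=M_0(p)$ with the following property. Suppose that all pairs in the window satisfy $s'\le G(s)$, and that each subinterval of length $h/M_0$ contains the end of a pair with slack at most $v$. Then a minimizer exists, and every minimizer satisfies*

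$$|\hat G_x(x)-G(x)|+h|\hat G_x'(x)-G'(x)|\le C(v+h^{\beta+1}).$$

*Proof.* Let $Q_0$ be the Taylor polynomial of $G$ at $x$ of degree $\lceil\beta\rceil$. On the window, $|G-Q_0|\le e:=Ch^{\beta+1}$, so $Q_0+e$ is feasible. Take a feasible $Q$ whose integral is no larger, and put $R=Q-Q_0+e+v$. The mean of $R$ over the window is at most $2e+v$.

At the end of each pair with slack at most $v$ we have $R\ge0$. Markov's inequality $\|R'\|_\infty\le p^2\|R\|_\infty/h$ then gives $R\ge-p^2\|R\|_\infty/M_0$ throughout the window. By equivalence of norms on polynomials,

$$\|R\|_\infty\le C_p\operatorname{mean}|R|\le C_p\big(2e+v+2p^2\|R\|_\infty/M_0\big).$$

For $M_0\ge4p^2C_p$ this gives $\|R\|_\infty\le C(e+v)$. Existence follows by compactness, and Markov's inequality gives the bound on the derivative. ∎

#### 3.1.2. The envelope estimator

Put $\hat t_0=t$ and $\hat t_{j+1}=\hat G_{\hat t_j}(\hat t_j)$. Stop at the first index $N$ with $\hat t_N\le0$, and define

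$$\hat r_h=\prod_{j<N}\hat G'_{\hat t_j}(\hat t_j),\qquad\hat\lambda_h=-\frac{\tau\,\hat r_h}{\hat G_0(0)}.\tag{11}$$

If a step is undefined, or the iteration has not stopped after $n$ steps, set the estimates to one.

**Proposition 1.** *For $h\le c$ and $v\le ch$, outside an event of probability at most $C\exp(-cnhv^\alpha)$,*

$$|\hat r_h-r|+|\hat\lambda_h-\lambda(t)|\le C(h^\beta+v/h).\tag{12}$$

*Proof.* Let $t_0=t$, and put $t_{j+1}=G(t_j)$ as long as $t_j>-b_1/2$. Consider the windows of radius $2h$ around $0$ and around those $t_j$ that exceed $-b_1/2$. They are deterministic and bounded in number. Divide them into cells of length $h/(2M_0)$. By Eq. (10), outside an event of the stated probability each cell contains the end of an ISI with slack at most $v$.

Put $w=v+h^{\beta+1}$. If $\hat t_j>0$ and $|\hat t_j-t_j|\le h$, then Lemma 1 applies at $\hat t_j$. It gives $|\hat t_{j+1}-G(\hat t_j)|\le Cw$, and so

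$$|\hat t_{j+1}-t_{j+1}|\le Cw+C|\hat t_j-t_j|.$$

By induction over the bounded number of steps, all these errors are at most $Cw\le h$, provided $c$ is small. Lemma 1, Eq. (9) and the Lipschitz continuity of $\lambda$ now give

$$\hat G'_{\hat t_j}(\hat t_j)=\frac{\lambda(\hat t_j)}{\lambda(\hat t_{j+1})}+O(w/h).$$

The product telescopes, and $\hat t_N$ lies in the baseline. Thus $\hat r_h=r+O(w/h)$. Finally, $\hat G_0(0)=-\tau/\lambda(0)+O(w)$. ∎

Take $h=n^{-1/(1+\alpha(\beta+1))}$ and $v=Ah^{\beta+1}$, so that $nhv^\alpha=A^\alpha$. Then Eq. (4) holds with exponent $\kappa_1$. Together with Eq. (6), this proves the upper bound in Theorem 1(a).

#### 3.1.3. Self-adaptive bandwidth

We now prove Theorem 2. Proposition 1 used neither independence of successive ISIs nor a density, and $\hat r_h$ does not involve $F$. It remains to choose $h$, which we do by the method of Lepski (1990).

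Let $h$ range over the powers of two in $[(\log n)^2/n,\ 1/\log n]$. Order the ISIs of all trials that lie inside the baseline by length. Let $v_h$ be the difference between the one of rank $\lceil(\log n)/h\rceil$ and the shortest one, with $v_h=\infty$ if there are too few.

For small $x$, the number of baseline ISIs with slack at most $x$ is a sum of $n$ independent bounded variables, with total mean of order $nx^\alpha$. By Chernoff's bound, with probability tending to one, the smallest slack is at most $(n^{-1}\log n)^{1/\alpha}$ and

$$v_h\asymp\bar v_h:=\Big(\frac{\log n}{nh}\Big)^{1/\alpha}\quad\text{for all }h.$$

Put $w_h=(\log n)\min\{v_h/h,(nh)^{-1/2}\}$. If the first term is the smaller, let $r_h=\hat r_h$. Otherwise let $r_h$ be the estimate (6) divided by the mean spike count per unit time in the baseline.

In the first case $\bar v_h=o(h)$, so Proposition 1 applies with $v=\bar v_h$ and fails with probability at most $Cn^{-c}$. In the second case Bernstein's inequality bounds the random error by $C\sqrt{(\log n)/(nh)}$, again up to probability $Cn^{-c}$. There are $O(\log n)$ bandwidths. Hence, with probability tending to one,

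$$|r_h-r|\le Ch^\beta+o(w_h)\quad\text{uniformly in }h.$$

Let $h_*$ be the largest bandwidth not exceeding $n^{-\kappa_*/\beta}$. For $h\le h_*$ we have $h^\beta\le\min\{(nh)^{-1/\alpha}/h,(nh)^{-1/2}\}=o(w_h)$, and so $|r_h-r|\le w_h$.

Define $\tilde r=r_{\hat h}$, where $\hat h$ is the largest $h$ such that $|r_h-r_{h'}|\le w_h+w_{h'}$ for all $h'<h$. Then $\hat h\ge h_*$. Since $w_h$ is decreasing up to constant factors,

$$|\tilde r-r|\le w_{\hat h}+2w_{h_*}\le C(\log n)^{1+1/\alpha}n^{-\kappa_*}.\qquad∎$$

### 3.2. Lower bounds for separate trials

#### 3.2.1. Perturbations of a constant rate

Fix $\lambda_0\in(\lambda_-,\lambda_+)$ and take $1/\lambda_0$ as the unit of time.

The law of the recording depends on $f$ only on a bounded interval, since the likelihood involves $f$ and $1-F$ only at lags within the rescaled window. Under Eq. (2) we may therefore assume that $f(y)$ is a positive multiple of $e^{-y}$ for large $y$. To arrange this, replace the far tail and restore the mass and mean by a small smooth correction outside that interval.

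Our alternatives have $\Lambda(s)=\phi(s):=s+u(s)$. On $B=[t_*-h,t_*+h]\subset(0,T)$, put

$$u(s)=c_0h^{\beta+1}U\big((s-t_*)/h\big),\tag{13}$$

where $U$ is supported in $[-1,1]$ and has bounded $C^{\beta+1}(\mathbb R)$ norm. A *single* perturbation vanishes outside $B$. A *repeated* perturbation has copies of the same bump on $B+\tau,B+2\tau,\dots$ and vanishes elsewhere. It satisfies

$$u(y)=u(y-\tau)\quad\text{for all }y\notin B.\tag{14}$$

For small $c_0$ and $h$, the rate $1+u'$ belongs to $\Sigma$, and $|u'|\le\varepsilon:=Cc_0h^\beta\le1/2$. The constants $C$ below do not depend on $c_0$.

The spike times form a Markov chain with transition density

$$K_\phi(x,y)=f(\phi(y)-\phi(x))\,\phi'(y).\tag{15}$$

Write $P_\phi$ for the law of one recorded trial, and $K,P$ for the unperturbed objects. The first spike after $-b$ has density $e_\phi(y)=\int_{x<-b}K_\phi(x,y)\,dx$. Let $P'$ and $e'$ arise in the same way from any transition density $K'$ that agrees with $K$ for $y\le0$. Then

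$$\begin{aligned}d_H^2(P_\phi,P')&\le C\int\big(\sqrt{e_\phi}-\sqrt{e'}\big)^2dy+C\int_{-b}^T\!\int\big(\sqrt{K_\phi}-\sqrt{K'}\big)^2dy\,dx\\&\le C\int_{-\infty}^T\!\int\big(\sqrt{K_\phi}-\sqrt{K'}\big)^2dy\,dx.\end{aligned}\tag{16}$$

For the first line, stop the chains when they pass $T$, exchange the initial law and then the transitions one at a time, and apply the triangle inequality. Under $P_\phi$, the density of the $j$th spike on $[-b,T]$ is at most $\frac32\Pr(Y_1+\dots+Y_{j-1}\le2(b+T))$. This decays geometrically in $j$, so the resulting series converges. The second line follows from the Cauchy–Schwarz inequality.

**Lemma 2.** *Put $D(E)=\int_{-\infty}^T\int_E(\sqrt{K_\phi}-\sqrt K)^2dy\,dx$. For small $h$:*

*(a) under Eq. (2), a single perturbation has $D(\mathbb R)\le Ch[\varepsilon^2+(h\varepsilon)^\alpha]$;*

*(b) under Eq. (3), a single perturbation has $D(\mathbb R)\le Ch\varepsilon^2$;*

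*(c) under Eq. (2), a repeated perturbation has $D(\mathbb R\setminus B)\le Ch\varepsilon^2$.*

*Proof.* Let $\rho=\sqrt f$. For $0\le\theta\le1$ put $\phi_\theta(s)=s+\theta u(s)$ and $z_\theta=\phi_\theta(y)-\phi_\theta(x)$. Then

$$\partial_\theta\sqrt{K_{\phi_\theta}}=\rho'(z_\theta)[u(y)-u(x)]\sqrt{\phi_\theta'(y)}+\frac{\rho(z_\theta)u'(y)}{2\sqrt{\phi_\theta'(y)}}.\tag{17}$$

This vanishes unless $x$ or $y$ lies in a bump interval. The map $\phi_\theta$ preserves each bump interval and has derivative in $[1/2,3/2]$. For a given lag $z$, the points $x\le T+1$ for which $x$ or $x+z$ lies in a bump interval have measure at most $4h$ in the single case, and at most $Ch(1+z)$ in the repeated case.

Consider a region of pairs $(x,y)$ on which $\theta\mapsto\rho(z_\theta)$ is absolutely continuous and $|u(y)-u(x)|\le W(z_\theta)$. Square Eq. (17), integrate over $\theta$, and change variables by $\phi_\theta$. The region contributes at most

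$$Ch\int(1+z)\big[\rho'(z)^2W(z)^2+\varepsilon^2f(z)\big]dz.\tag{18}$$

The integral is over the values taken by $z_\theta$, and the factor $1+z$ is absent in the single case.

For (b), we have $|u(y)-u(x)|\le\varepsilon z_0\le2\varepsilon z_\theta$. Take $W(z)=2\varepsilon z$ and use Eq. (3).

Under Eq. (2), $\rho'(\tau+x)^2\le Cx^{\alpha-3}$ for $x\le1$, and $\rho'$ decays exponentially. For (c), Eq. (14) gives

$$|u(y)-u(x)|=|u(y-\tau)-u(x)|\le\varepsilon|z_0-\tau|.$$

Hence $z_\theta$ never crosses the edge, and we may take $W(z)=2\varepsilon|z-\tau|$. Since $x^{\alpha-1}$ is integrable at zero, Eq. (18) is at most $Ch\varepsilon^2$.

For (a), put $\delta=2h\varepsilon$, which bounds $|u(y)-u(x)|$. Where $z_0\le\tau+2\delta$, bound the integrand by $K_\phi+K$. This region contributes at most $ChF(\tau+3\delta)\le Ch\delta^\alpha$. Elsewhere $z_\theta>\tau+\delta$, and Eq. (18) with $W=\delta$ gives $Ch[\varepsilon^2+\delta^\alpha+\delta^2\log(1/\delta)]$. The last term in brackets is $o(\varepsilon^2)$. ∎

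#### 3.2.2. Proofs of Theorems 1(a) and 3

Take a fixed smooth $U$ with $U'(0)=1$. In each case below, the two rates differ at $t$ by $c_0h^\beta$.

For Theorem 1(a), use a single perturbation with $t_*=t$ and $h=n^{-\kappa_*/\beta}$. Eq. (16) and Lemma 2(a) give $nd_H^2(P_\phi,P)\le C(c_0^2+c_0^\alpha)$. For small $c_0$, Section 2.4 yields Eq. (5).

For Theorem 3, take $h=n^{-1/(2\beta+1)}$. It suffices to show that the squared Hellinger distance for one trial is at most $Ch\varepsilon^2$. In case ii) this follows from Lemma 2(b), with $t_*=t$.

In case i), the residue $t_*$ of $t$ modulo $\tau$ lies in $(0,\tau-b)$. Use a repeated perturbation with $B\subset(0,\tau-b)$, and apply the first line of Eq. (16). The values $y\notin B$ contribute at most $Ch\varepsilon^2$ by Lemma 2(c). No transition from $x\ge-b$ into $B$ is possible, since its rescaled length would be less than $\tau$. On $B$ the first-spike densities are $\phi'$ and $1$, which contribute at most $Ch\varepsilon^2$.

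In case iii), use a single perturbation at $t$. The two hazards $a_0,a_1$ are bounded away from zero and differ by $O(\varepsilon)$, on $B$ only. The point-process likelihood formula (Daley and Vere-Jones, 2003, Ch. 7) bounds the Kullback–Leibler divergence, and hence $d_H^2$, by $\int(a_1-a_0)^2/a_0\le Ch\varepsilon^2$. ∎

### 3.3. Estimation from pooled trials

A rough count explains the threshold in Theorem 1(b). Over a window of length $h$, the curve $G$ is polynomial only to within $d=h^{\beta+1}$. A strip of that width contains about $nhd^\alpha$ true ISIs and $n^2hd$ accidental pairs of spikes from different trials. The squared signal-to-noise ratio is thus $h^{1-(\beta+1)(1-2\alpha)}$, whatever the value of $n$. We now prove that the sign of this exponent decides the outcome.

#### 3.3.1. The case $\alpha>\beta/(2\beta+2)$

Only the lower bound is needed. We keep the conventions of Section 3.2.1 and use repeated perturbations with $t_*=t$ and $h=n^{-1/(2\beta+1)}$, so that $nh\varepsilon^2\le Cc_0^2$. Choose $\gamma$ and $H$ with

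$$\max(0,1-2\alpha)<\gamma<\frac1{\beta+1},\qquad\beta+1<H<\frac1\gamma.$$

In particular $\gamma<1/2$.

*Step 1: a random rate that blurs the edge.* Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\xi_{jl}$ be independent and uniform on $[-1,1]$, and put

$$V(x)=\sum_{j\ge0}2^{-jH}\sum_{|l|<2^j}\xi_{jl}\,\chi(2^jx-l).\tag{19}$$

Level $j$ has $C^{\beta+1}$ norm at most $C2^{j(\beta+1-H)}$. Hence $\|V\|_{C^{\beta+1}}\le C$ for every realization.

**Lemma 3.** *If $\tilde V$ is an independent copy of $V$ and $S=\int_{-1}^1|V-\tilde V|^{-\gamma}$, then $Ee^S<\infty$.*

*Proof.* Take distinct $x_1,\dots,x_m\in(-1,1)$. Let $\delta_i$ be the distance from $x_i$ to $\{-1,1,x_1,\dots,x_{i-1}\}$. For each $i$, choose $j$ with $\delta_i/4<2^{-j}\le\delta_i/2$ and an integer $l$ nearest to $2^jx_i$. The corresponding bump occurs in Eq. (19), equals one at $x_i$, and vanishes at $x_1,\dots,x_{i-1}$. The $m$ chosen bumps are therefore distinct.

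Condition on $\tilde V$ and on all other coefficients. Integrate the chosen coefficients in the order $i=m,\dots,1$, using $\sup_aE|a+2^{-jH}\xi|^{-\gamma}\le C2^{jH\gamma}$. This gives

$$E\prod_{i=1}^m|V(x_i)-\tilde V(x_i)|^{-\gamma}\le C^m\prod_{i=1}^m\delta_i^{-\gamma H}.$$

The points $x_1,\dots,x_{i-1}$ divide $(-1,1)$ into $i$ gaps. Since $\gamma H<1$, concavity gives $\int\delta_i^{-\gamma H}dx_i\le Ci^{\gamma H}$. Hence $ES^m\le C^m(m!)^{\gamma H}$, and the exponential series converges. ∎

Fix a smooth $\psi$ supported in $[-1,1]$ such that $\psi'(0)\ge1+|V'(0)|$ for every realization. Our two priors are given by Eq. (13) with $U=V+\psi$ and $U=V-\psi$. Their values of $\lambda(t)$ are separated by $2c_0h^\beta$.

*Step 2: reduction to two unmatched lists.* Put $K'(x,y)=K_\phi(x,y)$ for $y\in B$, and $K'(x,y)=K(x,y)$ otherwise. This is a transition density, because $\phi(B)=B$ and $2h<\tau$. Let $P'_\phi$ be the corresponding law of a trial. By Eq. (16) and Lemma 2(c), replacing $P_\phi$ by $P'_\phi$ in all $n$ trials costs at most $Cc_0$ in total variation.

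Under $P'_\phi$, the last spike $a$ before $t-h$ and the next spike $y$ have joint density $K'(a,y)$ on $a<t-h<y$. Given these, the past and the future are independent unperturbed renewal sequences, started from $a$ and from $y$. The pooled train can therefore be simulated, without knowing $\phi$, from the unordered list of the $a$'s and the unordered list of the $y$'s.

Let $B'=[t+2,t+3]$ and $g(a)=\min_{y\in B'}f(y-a)$. Then $g(a)\ge ce^{-(t-a)}$, and

$$K'(a,y)=1_B(y)K_\phi(a,y)+1_{B'}(y)g(a)+K''(a,y),\tag{20}$$

where $K''\ge0$ does not depend on $\phi$. View Eq. (20) as a mixture, and call a trial *active* if it is drawn from one of the first two terms. This has probability $\omega=2h+\int_{a<t-h}g(a)\,da\ge c$, which is free of $\phi$.

Inactive trials can be simulated without $\phi$. So can the values $y$ from the second term, which are uniform on $B'$ and independent of $a$. Replace each such value by a symbol $\partial$. There remain $m\le n$ independent pairs $(a_i,y_i)$ with $y_i\in B\cup\{\partial\}$, observed as two separately shuffled lists. The law of $m$ is free of $\phi$, so we condition on $m$.

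The law of $a_i$ is also free of $\phi$:

$$\nu(da)=\omega^{-1}\Big[g(a)+\int_Bf(y-a)\,dy\Big]da.$$

Let $\mu$ have density $1/\omega$ on $B$ and its remaining mass at $\partial$. Let $L_\phi$ be the density of one pair with respect to $\nu\otimes\mu$. With respect to $\nu^m\otimes\mu^m$, the shuffled lists have density

$$\mathcal L_\phi=\frac1{m!}\sum_\pi\prod_{i=1}^mL_\phi(a_i,y_{\pi(i)}),$$

where $\pi$ runs over permutations. Write $E_0$ for expectation under this reference law.

*Step 3: the second moment.*

**Lemma 4.** *Uniformly over $m\le n$ and over $\phi,\tilde\phi$ drawn from the priors,*

$$E_0[\mathcal L_\phi\mathcal L_{\tilde\phi}]\le\exp\Big\{Cnh\varepsilon^2+C\int_B|\phi-\tilde\phi|^{-\gamma}+o(1)\Big\}.\tag{21}$$

*Proof.* We may assume that the integral is finite. Put $\Gamma(y,y')=\int L_\phi(a,y)L_{\tilde\phi}(a,y')\,\nu(da)$ and

$$I_\ell=\int\Gamma(y_1,y_2)\Gamma(y_2,y_3)\cdots\Gamma(y_\ell,y_1)\,d\mu^\ell.$$

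Integrate out the $a_i$. The left side of Eq. (21) becomes the average over $\pi$ of the product of the $I_\ell$ over the cycles of $\pi$, with $\ell$ the cycle length. By the cycle-index formula, it is the coefficient of $z^m$ in $\exp(\sum_\ell I_\ell z^\ell/\ell)$.

Since $\gamma>1-2\alpha$, we have $f(\tau+x)\le C(1+x^{-(1+\gamma)/2})e^{-x}$. For $y,y'\in B$ and $\delta=|\phi(y)-\tilde\phi(y')|$, the lower bound on $g$ gives

$$\Gamma(y,y')\le C\int_0^\infty\big(1+x^{-\frac{1+\gamma}2}\big)\big(1+(x+\delta)^{-\frac{1+\gamma}2}\big)e^{-x}dx\le C\delta^{-\gamma}.\tag{22}$$

Let $w=\phi'-1$ and $\tilde w=\tilde\phi'-1$ on $B$, and let both vanish at $\partial$. They have $\mu$-mean zero, and their squared norms in $L^2(\mu)$ are at most $Ch\varepsilon^2$. The marginals of $\Gamma$ are $1+w$ and $1+\tilde w$. Hence

$$\Gamma(y,y')=1+w(y)+\tilde w(y')+\Gamma^\circ(y,y'),$$

where $\Gamma^\circ$ has mean zero in each variable.

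On $B\times B$, $|\Gamma^\circ|$ also obeys the bound $C\delta^{-\gamma}$. Its values involving $\partial$ are determined by the zero means, and are controlled by the Cauchy–Schwarz inequality because $\mu(\partial)\to1$. As $2\gamma<1$, we obtain

$$\|\Gamma^\circ\|_{HS}\le Ch^{1-\gamma},\qquad|I_1-1|\le C\int_B|\phi-\tilde\phi|^{-\gamma}+o(1),$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm on $L^2(\mu)$.

Decompose $L^2(\mu)$ into constants and functions of mean zero. A real number $\vartheta$ near one is an eigenvalue of $\Gamma$ if

$$\vartheta=1+\langle\tilde w,(\vartheta-\Gamma^\circ)^{-1}w\rangle.$$

The intermediate value theorem gives a solution $\vartheta_0$ with $|\vartheta_0-1|\le Ch\varepsilon^2$.

For a Hilbert–Schmidt operator, the squared moduli of the eigenvalues sum to at most the squared Hilbert–Schmidt norm. For $\ell\ge2$, the $\ell$th powers of the eigenvalues sum to the trace of the $\ell$th power (Weyl's inequality and Lidskii's theorem; Simon, 2005). The remaining eigenvalues of $\Gamma$ thus satisfy

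$$\sigma^2:=\sum_{i\ge1}|\vartheta_i|^2\le1+\|w\|^2+\|\tilde w\|^2+\|\Gamma^\circ\|_{HS}^2-\vartheta_0^2=o(1).$$

Put $s_\ell=I_\ell-\vartheta_0^\ell$. Then $|s_\ell|\le\sigma^\ell$ for $\ell\ge2$, and the generating function equals $(1-\vartheta_0z)^{-1}\exp(\sum_\ell s_\ell z^\ell/\ell)$. Its $m$th coefficient is at most

$$\vartheta_0^m\exp\Big(\sum_{\ell\ge1}\frac{|s_\ell|}{\ell\,\vartheta_0^{\ell}}\Big).$$

The bounds on $\vartheta_0$, $I_1$ and $\sigma$ give Eq. (21). ∎

*Step 4: conclusion.* For independent draws $\phi,\tilde\phi$ from the same prior,

$$\int_B|\phi-\tilde\phi|^{-\gamma}=c_0^{-\gamma}h^{1-\gamma(\beta+1)}S.$$

The factor multiplying $S$ tends to zero. By Lemmas 3 and 4 and dominated convergence, the prior average of $\mathcal L_\phi$ has second moment at most $e^{Cc_0^2}+o(1)$.

Both priors therefore give laws of the lists within $Cc_0+o(1)$ of the same reference law in total variation. By Step 2, the two laws of the pooled train are within $Cc_0+o(1)$ of each other. For small $c_0$, Section 2.4 gives Eq. (5) with exponent $\kappa_0$. ∎

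#### 3.3.2. The case $\alpha<\beta/(2\beta+2)$

Here $\kappa_*=\kappa_1$, so the lower bound follows from Theorem 1(a). For the upper bound we recover the relevant ISIs from the pooled train.

Take $h=n^{-1/(1+\alpha(\beta+1))}$ and $d=h^{\beta+1}$. Then

$$nhd^\alpha=1,\qquad n^2hd=h^{(\beta+1)(1-2\alpha)-1}=n^{-\eta}\quad\text{for some }\eta>0.\tag{23}$$

Put $v_1=dn^\zeta$ and $v_2=dn^{\eta/2}$, with a small $\zeta\in(0,\eta/2)$. Note that $v_2\le1/(n^2h)=o(h)$.

A *pair* now means any two pooled spikes $s'<s$. Divide $[-b_1,T]$ into tiles of length $h$, omitting a remainder at the right end. Divide each tile into $M$ equal blocks, where $M$ is a large constant. Call a polynomial $Q$ of degree at most $p$ a *candidate* on a tile if

- $|Q|\le b+T+1$ and $\lambda_-/(2\lambda_+)\le Q'\le2\lambda_+/\lambda_-$ on the tile, and
- each block contains the end $s$ of a pair with $|s'-Q(s)|\le v_1$.

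By Eq. (10), with probability tending to one, on every tile the Taylor polynomial $Q_0$ of $G$ is a candidate. We claim that, also with probability tending to one, every candidate on every tile is within $v_2$ of $Q_0$.

Suppose that a candidate has $\|Q-Q_0\|_\infty>v_2$. At least $M-3p$ blocks lie at distance at least $h/M$ from all complex roots of $Q-Q_0$. Factorization shows that $|Q-Q_0|\ge(M+1)^{-p}v_2$ on these blocks. Their pairs therefore satisfy $|s'-G(s)|\ge c_Mv_2$ for large $n$.

Keep one pair from every second such block. By the slope bounds, the starts $s'$ are distinct and lie in an interval of length $O(h)$, so they belong to distinct trials. The same is true of the ends $s$. Each kept pair thus shares a trial with at most two others. We can select $M'=\lfloor(M-3p)/6\rfloor$ of them, no two of which share a trial.

Approximate $Q$ within $v_1$ by a member $Q^*$ of a deterministic net of size $(C/v_1)^{p+1}$. Let $A_{ij}$ be the event that trial $i$ has a spike $s$ in the tile and trial $j$ has a spike $s'<s$ with

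$$|s'-Q^*(s)|\le2v_1,\qquad|s'-G(s)|\ge c_Mv_2.$$

For $i\ne j$, independence gives $P(A_{ij})\le Chv_1$.

For $i=j$ and given $s$, the rescaled lag lies in a bounded set of diameter $Cv_1$, at distance at least $cc_Mv_2$ from $\tau$. A single ISI falls there with probability at most $C_Mv_1v_2^{\alpha-1}$. A sum of two or more does so with probability at most $Cv_1^{2\alpha}$, because $f*f(2\tau+x)\le Cx^{2\alpha-1}$ on bounded sets. The number of summands is bounded. Hence, by Eq. (23),

$$\sum_{i,j}P(A_{ij})\le C_M\big(n^{\zeta-\eta}+n^{\zeta-(1-\alpha)\eta/2}+d^\alpha n^{2\alpha\zeta}\big)\le C_Mn^{-\zeta},\tag{24}$$

for a sufficiently small $\zeta$ that does not depend on $M$.

Events involving disjoint sets of trials are independent. The probability of finding $M'$ such events is therefore at most $(C_Mn^{-\zeta})^{M'}$. The numbers of tiles and net points are bounded by a power of $n$ that does not depend on $M$. Taking $M$ large proves the claim.

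Now choose a candidate $Q$ on each tile, and retain the pairs ending in that tile with $|s'-Q(s)|\le3v_2$. With probability tending to one, the retained pairs include all ISIs with slack at most $v_2$, and all lie within $5v_2$ of $G$.

Consider the boundedly many deterministic windows in the proof of Proposition 1. The probability that they contain a pair from different trials within $5v_2$ of $G$ is at most $Cn^2hv_2=Cn^{-\eta/2}$. Outside this event, all retained pairs in those windows come from single trials and satisfy $s'\le G(s)$. The proof of Proposition 1, with $v=Ad$, then applies to Eq. (11) computed from the retained pairs. This gives Eq. (4) with exponent $\kappa_1$ and completes the proof of Theorem 1. ∎

## 4. Discussion and conclusions

For a known ISI density satisfying Eq. (2), a baseline with $\lambda_-b>\tau$, and $\beta\ge1$, Theorem 1 gives three regimes.

| Order of the edge | Exponent, separate trials | Exponent, pooled trials |
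|---|---|---|
| $\alpha<\beta/(2\beta+2)$ | $\kappa_1$ | $\kappa_1$ |
| $\beta/(2\beta+2)<\alpha<2\beta/(\beta+1)$ | $\kappa_1$ | $\kappa_0<\kappa_1$ |
| $\alpha\ge2\beta/(\beta+1)$ | $\kappa_0$ | $\kappa_0$ |

The exponent for separate trials is continuous in $\alpha$. The pooled exponent drops from $2\beta/(\beta+2)$ to $\beta/(2\beta+1)$ at the first threshold. We have not determined its value at the threshold itself, nor treated $\beta<1$.

The results are asymptotic, and our constants grow with the number of steps needed to reach the baseline. The envelope estimator also assumes exact spike times and correct spike sorting, since one spurious short ISI can displace the fit. When $f$ is unknown, the fast exponent applies to the relative rate. Multiplying by the baseline count rate then gives the absolute rate with an additional error of order $n^{-1/2}$.

We close with four conclusions.

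i) Intervals can be more informative than pooled spikes by a power of the number of trials. For the time-rescaled Poisson neuron with a known refractory period and a baseline, error $\Delta$ requires of order $\Delta^{-1-2/\beta}$ separate trials, against $\Delta^{-2-1/\beta}$ pooled trials.

ii) The gain is obtained from the upper envelope of the instantaneous rates. For the relative rate it requires neither a parametric ISI model nor independent intervals.

iii) The gain is not local in time. Eq. (8) determines $\Lambda$ only up to a periodic distortion, and the baseline removes this ambiguity. A short recording before the stimulus can thus improve the exponent at any fixed later time.

iv) The way refractoriness is modelled matters. A refractory period fixed in clock time, as simulated by Kostal and Kovacova (2025), and one that rescales with the rate can give identical steady-state spike trains. Only the second allows the classical exponent to be exceeded.
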